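# The Limits of Smooth Sensitivity for Mean Estimation under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $n$ users holds $m$ samples, the mean can be estimated under user-level $(\epsilon,\delta)$-differential privacy with squared error decaying as $1/m$. Zhao et al. obtain this rate by adding Gaussian noise, scaled to a smooth sensitivity, to a Huber loss minimizer. In dimension $d$ they need about $d\ln(mn)/\epsilon$ users, and they leave the weakening of this condition open. We determine how far it can be weakened by any mechanism that adds noise of data-dependent scale to a statistic. Let $L=\ln(\epsilon/\delta)$ and $d\gg L\gg1$. With log-concave noise, the threshold is of order $\sqrt{dL}\ln(m)/\epsilon$. With arbitrary noise, it is of order $L\ln(m)/\epsilon$. Below the second threshold we find the sharp exponent: for fixed $n\ge4L/\epsilon$, the best mean squared error scales as $m^{-1+(4+o(1))L/(n\epsilon)}$. A modified Huber estimator attains both thresholds and this exponent. Consequently, the whole smooth sensitivity framework is polynomially worse in $m$ than propose-test-release.

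## 1 Introduction

User-level differential privacy (DP) protects all samples of a user at once. Its cost falls as users contribute more, because the average of $m$ bounded samples is typically within $O(1/\sqrt m)$ of the mean [2]. Zhao et al. [1] exploit this in a simple way. They minimize a Huber loss over the user averages and add Gaussian noise proportional to a smooth sensitivity [3]. The mechanism has no localization stage and never aborts.

The price is a condition on the number of users, of order $n\gtrsim(d+\ln(1/\delta))\ln(mn)/\epsilon$. This is the first limitation listed in [1]. Algorithms that test the data before answering need far fewer users [5, 6, 8]. The condition could therefore come from the Huber loss, from its sensitivity analysis, from the Gaussian noise, or from the form of the mechanism itself.

To separate these causes, we study all private mechanisms
$$M(\mathcal D)=f(\mathcal D)+s(\mathcal D)Z,\tag{1}$$
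in which the statistic $f$, the scale $s$ and the law of $Z$ are arbitrary. Write
$$L=\ln\frac\epsilon\delta,\qquad K=\frac L\epsilon,\qquad \nu=\frac{\sqrt{dL}}{n\epsilon},\qquad \Gamma=\max\left\{m^{2K/n},\;e^{-L}m^{4K/n}\right\}.$$
Up to logarithms, the privacy term in the mean squared error of [1] is $\nu^2/m$. Our contributions, for $d\gg L\gg1$, are the following.

- **Arbitrary noise.** For $n\ge4K$, the best privacy term of (1) is $\nu^2\Gamma^{1\pm\eta}/m$, for any fixed $\eta>0$. The loss $\Gamma$ is bounded exactly when $n\gtrsim L\ln(m)/\epsilon$.
- **Log-concave noise.** The best privacy term is $\nu^2(1/m+e^{-\Theta(1/\nu)})$, and Gaussian noise attains it. With at most $\sqrt{dL}/\epsilon$ users, the error is at least a constant for every $m$.
- **Optimal admissible noise.** We determine the least second moment of a noise that can be used with a $\beta$-smooth sensitivity, including the constant in its exponent. This result does not depend on the estimation problem.

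Our upper bounds on the error carry an extra factor $\Lambda=\ln(e+1/\nu)$, which is constant when $n\lesssim\sqrt{dL}/\epsilon$.

## 2 Related Work

**User-level DP.** Levy et al. [2] introduced the two-stage estimator. Narayanan et al. [4] showed that $O(\ln(1/\delta)/\epsilon)$ users suffice in every dimension. FriendlyCore [5] gives another route, used in [6]. Agarwal et al. [7] and Lowy [8] obtain rates for heavy tails that are tight up to logarithms. Lowy notes that it is unclear how to reach the regime of few users by modifying the algorithm of [1]. The lower bounds in these works hold for all mechanisms, so they cannot detect the loss studied here.

**Noise for smooth sensitivity.** Nissim et al. [3] allow Gaussian noise with $\beta\sim\epsilon/(d+\ln(1/\delta))$. Bun and Steinke [10] introduce one-dimensional scale mixtures and prove tail lower bounds for noise that is admissible under concentrated DP. Further noise families appear in [11, 12]. Asi and Duchi [13] compare particular smooth sensitivity mechanisms with the inverse sensitivity mechanism. We know of no earlier separation from propose-test-release [9] that holds for every statistic and every noise law.

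**Techniques.** Our upper bounds combine known ideas. The sensitivity argument adapts [1], and the graph of distant users is in the spirit of [5]. Our noise is a scale mixture as in [10]. It amounts to privately releasing an upper bound on the sensitivity [14, 15] with the truncated Laplace law [16]. Bounds comparing Gaussians with different covariances are standard; see, e.g., [17]. The lower bound uses packing [18], a greedy walk as in the approximate Carathéodory theorem, and a score identity as in [19]. The main new step is Lemma 3.

## 3 Preliminaries

A dataset is $\mathcal D=(D_1,\dots,D_n)$, where each $D_i$ consists of $m$ points in the unit ball of $\mathbb R^d$. Two datasets are adjacent if they differ in one user. We write $y_i$ for the average of $D_i$, and $\bar y$ for the average of the $y_i$.

**Definition 1.** (User-level DP) Write $X\approx_{\epsilon,\delta}Y$ if $\mathrm P(X\in E)\le e^\epsilon\mathrm P(Y\in E)+\delta$ for all measurable $E$, and likewise with $X$ and $Y$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if $M(\mathcal D)\approx_{\epsilon,\delta}M(\mathcal D')$ for all adjacent datasets.

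We omit the subscripts when they equal $(\epsilon,\delta)$. If $X_0\approx X_1\approx\dots\approx X_j$, induction gives the group privacy bound
$$\mathrm P(X_j\in E)\ge e^{-j\epsilon}\,\mathrm P(X_0\in E)-e^{-L}.\tag{2}$$

**Definition 2.** (Smooth sensitivity, after [3]) A function $S$ is a $\beta$-smooth sensitivity of $f$ if $\|f(\mathcal D)-f(\mathcal D')\|\le S(\mathcal D)\le e^\beta S(\mathcal D')$ for adjacent datasets. A noise $Z$ is $\beta$-admissible if $Z\approx e^tZ+v$ whenever $|t|\le\beta$ and $\|v\|\le1$.

For such $S$ and $Z$, the mechanism $f+SZ$ is $(\epsilon,\delta)$-DP. Our lower bounds cover a larger class.

**Definition 3.** A *location-scale mechanism* is an $(\epsilon,\delta)$-DP mechanism of the form (1), where $f$ and $s>0$ are deterministic and $Z$ is independent of the data. All three may depend on $n,m,d,\epsilon,\delta$.

The scale need not bound the sensitivity of $f$, and the noise need not be admissible. The risk is
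$$\mathcal R(M)=\sup_P\mathbb E\|M(\mathcal D)-\mu\|^2,$$
where the $mn$ samples are i.i.d. from a distribution $P$ on the unit ball with mean $\mu$. Even without privacy, $\mathcal R\gtrsim1/(mn)$.

The following assumption holds throughout.

**Assumption 1.** A number $\eta\in(0,1/20]$ is fixed. Moreover, $0<\epsilon\le1$, $n\ge K$, $L\ge C_\eta$ and $d\ge C_\eta L$, where $C_\eta$ is sufficiently large and depends only on $\eta$.

**Notations.** Norms are Euclidean. The symbols $c$, $C$ and $\lesssim$ involve absolute constants, while $\lesssim_\eta$ allows dependence on $\eta$. Let $G\sim\mathcal N(0,I_d)$, and define
$$\psi(\beta)=\max\{2\beta,\;4\beta-\epsilon\}.$$
Then $\Gamma=e^{K\psi((\ln m)/n)}$. Since $\psi$ is 4-Lipschitz and $\psi(\beta)\ge2\beta$,
$$\psi((1+x)\beta)\le(1+2x)\psi(\beta)\qquad(x\ge0).\tag{3}$$

## 4 The Proposed Method

This section describes the estimator that matches our lower bounds. It has parameters $r>0$ and $\beta\ge0$. Set $T=4r/\eta$. As in [1], let
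$$\hat\mu_0(\mathcal D)=\arg\min_x\sum_{i=1}^n\phi(\|x-y_i\|),\qquad \phi(u)=\begin{cases}u^2/2,&u\le T,\\ Tu-T^2/2,&u>T.\end{cases}$$
Ties are broken by least norm. The minimizer lies in the unit ball.

To count outliers, join users $i$ and $j$ whenever $\|y_i-y_j\|>2r$. Let $\Delta(\mathcal D)$ be the size of a maximum matching in this graph. Define
$$\chi=\min\left\{1,\frac{(\Delta-(\frac12-3\eta)n)_+}{\eta n}\right\},\qquad f=(1-\chi)\hat\mu_0+\chi\bar y,\qquad S=\frac{5T}{n}e^{\beta(\Delta-\eta n)_+}.\tag{4}$$
Thus $f$ changes gradually from the Huber minimizer to the plain average, just before the minimizer would break down. Evaluating (4) takes one maximum matching and one convex minimization.

**Lemma 1.** If $r\ge e^{-\beta(1/2-5\eta)n}$, then $S$ is a $\beta$-smooth sensitivity of $f$. For any $r$, if $\Delta(\mathcal D)\le(1/2-4\eta)n$, then $\|f(\mathcal D)-f(\mathcal D')\|\le4T/n$ for every adjacent $\mathcal D'$.

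For accuracy on random data, put
$$\tau=\frac2\eta\left(1+\frac{\ln m}n\right),\qquad r_0^2=\frac8m\left(\tau+\ln\frac1\eta+2\Lambda\right).$$

**Lemma 2.** If $r\ge r_0$ and $\beta\le\tau/2$, then
$$\mathrm P(\Delta>\eta n)\le\frac1{mn},\qquad \mathbb E\|f-\mu\|^2\lesssim\frac1{mn}+\frac{\nu^2}m,\qquad \mathbb ES^2\le\frac{50T^2}{n^2}.$$

The proofs are in Appendices A and B.

It remains to choose the noise. Let $A=(L+1)/((1-\eta)\epsilon)$. Let $U$ be independent of $G$, with density proportional to $e^{-(1-\eta)\epsilon|u|}$ on $[-A,A]$. With the absolute constant $c_0$ of Lemma 4 in Appendix H, set
$$Z_\beta=\sigma e^{\beta(U+A)}G,\qquad \sigma=\frac{\sqrt L}{c_0\eta\epsilon}.\tag{5}$$
The output is $f+SZ_\beta$. In high dimension, the norm of a Gaussian vector reveals its scale. The random factor in (5), shared by all coordinates, hides that scale.

## 5 Analysis: Arbitrary Noise

### 5.1 The Cost of Hiding a Scale

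Call an affine map $g(z)=e^tz+v$ a *move* of $Z$ if $g(Z)\approx Z$, and call $v$ its *shift*. In a location-scale mechanism, every pair of adjacent datasets produces a move. The next lemma shows that one move with a large dilation restricts the shifts of the others.

**Lemma 3.** Suppose that $\mathbb E\|Z\|^2\le1$ and that $Z$ has a move with $t=-\beta\le0$. Then there is a unit vector $\theta$ such that every move with $|t|\le\beta$ satisfies $\langle\theta,v\rangle\le a$, where $a>0$ and
$$a^2\lesssim_\eta\frac{\epsilon^2}{dL}\,e^{-(1-\eta)K\psi(\beta)}.$$

The proof is in Appendix C. The idea is to repeat the dilation almost $K$ times, which forces a very small ball to carry mass well above $\delta$. The rest of the group privacy budget moves this ball around. Long shifts in many independent directions would create too many nearly disjoint copies of it. Short shifts that advance by $a$ in every direction could carry it into a narrow cone around any axis. No probability measure can give that much mass to all these sets.

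**Theorem 1.** For every $\beta\ge0$,
$$\frac{dL}{\epsilon^2}e^{(1-\eta)K\psi(\beta)}\;\lesssim_\eta\;\inf_{Z\ \beta\text{-admissible}}\mathbb E\|Z\|^2\;\lesssim_\eta\;\frac{dL}{\epsilon^2}e^{(1+\eta)K\psi(\beta)}.$$
The upper bound is attained by a centered noise of the form (5).

See Appendix D. Smoothing therefore costs only a constant factor up to $\beta\sim\epsilon/L$, however large $d$ is. Beyond that point the cost is exponential.

### 5.2 Mean Squared Error

**Theorem 2.** For every location-scale mechanism $M$, there is a $\beta\ge0$ such that
$$\mathcal R(M)\gtrsim_\eta\min\left\{1,\;\nu^2\max\left\{\frac1m,e^{-\beta n}\right\}e^{(1-\eta)K\psi(\beta)}\right\}.\tag{6}$$
In particular, if $n\ge4K$, then
$$\mathcal R(M)\gtrsim_\eta\min\left\{1,\;\frac1{mn}+\frac{\nu^2}m\Gamma^{1-\eta}\right\}.\tag{7}$$

The proof is in Appendix E. There, $\beta$ is the largest change of $\ln s$ between adjacent datasets. The statistic must cross the unit ball in $n$ replacements, and its steps are limited by the scale. A scale that is small on concentrated datasets must therefore grow quickly between them. Lemma 3 gives the price of this growth.

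**Theorem 3.** There is a smooth sensitivity mechanism of the form (4)–(5) with
$$\mathcal R(M)\lesssim_\eta\frac1{mn}+\frac{\nu^2\Lambda}m\Gamma^{1+\eta}.$$

For comparison, we record what propose-test-release achieves with the same statistic. Guarantees of this kind are known [4, 5, 6]. We include one so that the comparison uses the same risk.

**Proposition 1.** If $n\ge9K$, some $(\epsilon,\delta)$-DP mechanism has
$$\mathcal R(M)\lesssim\frac1{mn}+\frac{\nu^2}m\left(\Lambda+\frac{\ln m}n\right).$$

Both results are proved in Appendix F.

**Remark 1.** Fix $d,\epsilon,\delta$ and $n\ge4K$. Up to factors independent of $m$, the optimal location-scale risk lies between
$$m^{-1+4(1-\eta)K/n}\qquad\text{and}\qquad m^{-1+4(1+\eta)K/n}.$$
At $n=\lceil9K\rceil$ this is about $m^{-5/9}$, whereas Proposition 1 gives $m^{-1}\ln m$. If instead $n\le4(1-\eta)K$, then (6) gives $\mathcal R\gtrsim_\eta\min\{1,\nu^2e^{-L}\}$ for all $m$.

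**Remark 2.** Bounded distributions satisfy every moment condition, and balanced users are a special case of imbalanced users. The lower bounds therefore also constrain the heavy-tailed and imbalanced settings of [1].

## 6 Analysis: Log-concave Noise

Gaussian, Laplace and $K$-norm noise all have log-concave densities. For this class, the number of users must grow with the dimension.

**Theorem 4.** Every location-scale mechanism whose noise has a log-concave density satisfies
$$\mathcal R(M)\gtrsim\min\left\{1,\;\frac1{mn}+\nu^2\left(\frac1m+e^{-24/\nu}\right)\right\}.$$
With suitable parameters, the estimator (4) with Gaussian noise satisfies
$$\mathcal R(M)\lesssim\frac1{mn}+\nu^2\left(\frac\Lambda m+e^{-c/\nu}\right).$$

Thus, while the noise remains Gaussian, the factor $d$ in the condition of [1] can be reduced to $\sqrt{dL}$ and no further. The reason is that a log-concave law concentrates on a set whose volume is sharply determined, so even a small dilation is detectable.

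One could also let the shape of the noise depend on the data. Examples are a data-dependent Gaussian covariance and the exponential mechanism with a convex loss. The error of such mechanisms still does not vanish as $m\to\infty$.

**Proposition 2.** If $M$ is $(\epsilon,\delta)$-DP and every $M(\mathcal D)$ has a log-concave density, then $\mathcal R(M)\gtrsim L^{-2}e^{-11n/K}$ for all $m$.

Appendix G contains both proofs.

## 7 Conclusion

In high dimension, the number of users required by [1] can be lowered to order $\sqrt{dL}\ln(m)/\epsilon$ with Gaussian noise, and to order $L\ln(m)/\epsilon$ with a Gaussian scale mixture. Each threshold is optimal in its class. To remove the remaining factor $\ln m$, one must give up the form (1).

**Limitations:** (1) The matching bounds require $d\ge C_\eta L$. Our $C_\eta$ is very large, and exponential in $1/\eta$. (2) The upper and lower bounds differ by $\Lambda$ when $n\gg\sqrt{dL}/\epsilon$. (3) Theorem 2 concerns mean squared error. It does not cover randomized statistics or nonlinear post-processing of the output. (4) The upper bounds are proved only for bounded data and balanced users.

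## References

[1] P. Zhao, L. Lai, L. Shen, Q. Li, J. Wu, Z. Liu. A Huber loss minimization approach to mean estimation under user-level differential privacy. NeurIPS 2024.

[2] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS 2021.

[3] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[4] S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML 2022.

[5] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.

[6] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. AISTATS 2024.

[7] S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, J. Ullman. Private mean estimation with person-level differential privacy. arXiv:2405.20405.

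[8] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

[9] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[10] M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS 2019.

[11] R. Hladík, J. Tětek. Smooth sensitivity revisited: towards optimality. arXiv:2407.05067.

[12] Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386.

[13] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[14] S. Vadhan. The complexity of differential privacy, Section 3.4. In *Tutorials on the Foundations of Cryptography*, 2017.

[15] R. Redberg, Y. Zhu, Y.-X. Wang. Generalized PTR: user-friendly recipes for data-adaptive algorithms with differential privacy. AISTATS 2023.

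[16] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[17] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust, and optimal. STOC 2023.

[18] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[19] R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS 2022.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[21] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016.

## Appendix A. Proof of Lemma 1

Let $\mathcal D,\mathcal D'$ be adjacent, and mark quantities of $\mathcal D'$ by a prime. Their graphs coincide after the changed user is deleted. Hence $|\Delta-\Delta'|\le1$ and $S\le e^\beta S'$. Assumption 1 gives $\eta n\ge1$.

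**The Huber minimizer.** Suppose $\Delta\le(1/2-2\eta)n$. A maximum matching leaves at least two users unmatched. Fix two of them. All their neighbors are matched. Each matching edge sends at most two edges to this pair, since three would allow a larger matching. One of the two users therefore has degree at most $\Delta$. Let $x_0$ be its average.

It follows that $N\ge n-\Delta-1\ge(1/2+\eta)n$ users are unchanged and have averages within $2r$ of $x_0$. Their losses are quadratic on the ball $B$ with center $x_0$ and radius $T-2r$. Every loss has gradient norm at most $T$. On the boundary of $B$, the outward derivative of either objective is thus at least
$$N(T-4r)-(n-N)T\ge2\eta nT-4rn>0.$$
So both minimizers lie in $B$. On $B$ the objectives are $N$-strongly convex, and their gradients differ by at most $2T$. Hence
$$\|\hat\mu_0-\hat\mu_0'\|\le2T/N\le4T/n.\tag{8}$$

**The statistic $f$.** If $\Delta\le(1/2-4\eta)n$, then $\chi=\chi'=0$, and (8) gives $\|f-f'\|\le4T/n\le S$. Otherwise, write
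$$f-f'=(1-\chi)(\hat\mu_0-\hat\mu_0')+\chi(\bar y-\bar y')+(\chi-\chi')(\bar y'-\hat\mu_0').$$
Inequality (8) applies whenever $\chi<1$. Using the condition on $r$,
$$\|f-f'\|\le\frac{4T}n+\frac2n+\frac2{\eta n}\le\frac Tn\left(4+\frac1r\right)\le\frac{5T}ne^{\beta(1/2-5\eta)n}\le S.\qquad\square$$

## Appendix B. Proof of Lemma 2

Since $\mathbb E\|y_i-\mu\|\le1/\sqrt m$, McDiarmid's inequality gives $\mathrm P(\|y_i-\mu\|>t)\le e^{-mt^2/8}$ for $t\ge2/\sqrt m$. Put $p=e^{-mr^2/8}$. The choice of $r_0$ ensures $p\le\min\{\eta e^{-\tau},\nu^2\}$.

Let $n_{\rm out}$ count the users with $\|y_i-\mu\|>r$. Every edge of the graph contains such a user, so $\Delta\le n_{\rm out}$. Moreover,
$$\mathbb Ee^{\tau(n_{\rm out}-\eta n)}\le\exp(npe^\tau-\tau\eta n)\le e^{\eta n-2n-2\ln m}\le\frac1{mn}.$$
This gives $\mathrm P(n_{\rm out}>\eta n)\le1/(mn)$ and $\mathbb Ee^{2\beta(\Delta-\eta n)_+}\le2$. The first and third claims follow.

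Suppose $n_{\rm out}\le\eta n$. Then $f=\hat\mu_0$. On the sphere of radius $T/2$ around $\mu$, the outward derivative of the objective is at least $(1-\eta)n(T/2-r)-\eta nT>0$. Hence $\|\hat\mu_0-\mu\|\le T/2$. The vectors $y_i-\hat\mu_0$, clipped to norm $T$, sum to zero by the first-order condition. Therefore
$$\|\bar y-\hat\mu_0\|\le\frac1n\sum_i(\|y_i-\hat\mu_0\|-T)_+\le\frac1n\sum_i(\|y_i-\mu\|-r)_+.$$
By Jensen's inequality, the right side has second moment at most
$$\int_0^\infty2te^{-m(r+t)^2/8}\,dt\le\frac{8p}m\le\frac{8\nu^2}m.$$
Also $\mathbb E\|\bar y-\mu\|^2\le1/(mn)$. Since $\|f-\mu\|\le2$ always, the event $n_{\rm out}>\eta n$ contributes at most $4/(mn)$. $\square$

## Appendix C. Proof of Lemma 3

In this proof, all moves have $|t|\le\beta$. If $\Pi$ is an orthogonal projection, a move of $Z$ induces the move $z\mapsto e^tz+\Pi v$ of $\Pi Z$.

First project onto a hyperplane $V_1$ orthogonal to the shift of the given move. On $V_1$, that move and its inverse are the pure dilations $z\mapsto e^{\mp\beta}z$. Let $Q$ be the law of the projected noise. By (2), a composition $\Phi$ of $j$ moves satisfies
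$$Q(\Phi(E))\ge e^{-j\epsilon}Q(E)-e^{-L}.\tag{9}$$

**Step 1: a small ball has substantial mass.** Let $k_1=\lfloor(1-\eta)K\rfloor$, and let $\rho_1$ be a median of $\|z\|$ under $Q$. Since $e^{\eta L}\ge4$, (9) gives
$$Q(\|z\|\le e^{-k_1\beta}\rho_1)\ge\tfrac14e^{-k_1\epsilon},\qquad Q(\|z\|\ge e^{k_1\beta}\rho_1)\ge\tfrac14e^{-k_1\epsilon}.$$
The second moment of $Q$ is at most one. Thus $\rho_1^2\le\min\{2,\,4e^{-k_1(2\beta-\epsilon)}\}$, and
$$e^{-k_1\beta}\rho_1\le\rho:=2e^{-k_1\psi(\beta)/2}.$$
So the ball $B=\{\|z\|\le\rho\}$ has mass at least $e^{-(1-\eta)L}/4$.

Since $e^{\eta L/2}\ge16$, (9) now shows that every composition $\Phi$ of at most $\eta K/2$ moves satisfies
$$Q(E)\ge Q(B)/2\quad\Longrightarrow\quad Q(\Phi(E))\ge e^{-L}.\tag{10}$$
A further projection can only increase the mass of the ball of radius $\rho$. Hence (10) also holds on every subspace of $V_1$.

**Step 2: walking at a nearly fixed scale.** Consider a map $\Phi(z)=\kappa z+w$ with $\kappa\in[1,e^\beta]$. Composing on the right with a move gives $z\mapsto\kappa e^tz+w+\kappa v$. Composing on the right with at most one pure dilation returns the scale to $[1,e^\beta]$. We call this operation a *step along $v$*. It uses at most two moves and replaces $w$ by $w+\kappa v$. All walks start at the identity.

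Set
$$q=\lfloor\eta L/8\rfloor,\quad J=\lceil1/\epsilon\rceil,\quad k=qJ,\quad b=\lceil5e^{32/\eta}\rceil,\quad \lambda=\frac{3e^\beta\rho}{\sqrt k}.$$
Then $q\ge\eta L/16$ and $\eta K/16\le k\le\eta K/4$. Thus (10) applies to all walks with at most $k$ steps.

**Step 3: long shifts occupy few dimensions.** Greedily choose moves whose shifts $v_1,v_2,\dots\in V_1$ each lie at distance more than $\lambda$ from the span of the earlier ones. We claim that fewer than $qb$ can be chosen.

Suppose otherwise. Split the first $qb$ indices into consecutive groups $I_1,\dots,I_q$ of size $b$. Let $e_j$ be the Gram–Schmidt orthonormal vectors, and let $\Pi_i$ project onto the span of $\{e_j:j\in I_i\}$. For $i=q,q-1,\dots,1$, in this order, choose $j\in I_i$ uniformly and take $J$ steps along $v_j$. Let $\Phi(z)=\kappa z+w$ be the resulting random map.

Shifts from lower groups are annihilated by $\Pi_i$, so $\Pi_iw$ is determined once group $i$ has been used. Given the earlier choices, selecting $j\in I_i$ adds $\gamma_jv_j$ for some $\gamma_j\ge J$. For $j<j'$, the two outcomes differ by more than $J\lambda$ in the direction $e_{j'}$. Hence, for a fixed point $x$, the event
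$$H_i=\{\|\Pi_i(w-x)\|\le J\lambda/2\}$$
has conditional probability at most $1/b$.

If $x\in\Phi(B)$, then $\|w-x\|^2\le e^{2\beta}\rho^2=qJ\lambda^2/9$. The ranges of the $\Pi_i$ are orthogonal, so at most $4q/9$ of the events $H_i$ fail. A union bound over the set of events that occur gives
$$\mathrm P(x\in\Phi(B))\le2^qb^{-q/2}<e^{-L}.$$
Integrating over $x\sim Q$ contradicts (10). This proves the claim.

Now project onto the orthogonal complement $V$, within $V_1$, of the chosen shifts. Then $\dim V\ge d-qb\ge d/2$, and all projected shifts have norm at most $\lambda$. From here on, $Q$ and $B$ refer to $V$.

**Step 4: short shifts cannot advance in every direction.** Define
$$\omega=\sqrt{8L/d}\le\tfrac12,\qquad a=\frac{9e^{2\beta}\rho\,\omega}k,\qquad \ell=\frac{ka}{4\omega^2}.$$
These choices give
$$\frac{a\ell}2=\frac{81e^{4\beta}\rho^2}{8k}\ge e^\beta\lambda^2,\qquad \frac{\omega^2\ell}2=\frac{ka}8>\omega e^\beta\rho.\tag{11}$$

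Suppose that for every unit vector $u\in V$, some shift satisfies $\langle u,v\rangle\ge a$. Fix a unit vector $\theta\in V$ and walk toward $\ell\theta$. While $\|\ell\theta-w\|\ge\ell/2$, step along a shift with $\langle\ell\theta-w,v\rangle\ge a\ell/2$. By (11), each step lowers $\|\ell\theta-w\|^2$ by at least
$$\kappa a\ell-\kappa^2\lambda^2\ge a\ell/2.$$
After at most $k$ steps,
$$\|\ell\theta-w\|^2\le\max\{\ell^2/4,\ \ell^2-ka\ell/2\}=(1-2\omega^2)\ell^2.$$
Expanding the square, then using the arithmetic–geometric mean inequality and (11), gives
$$\langle\theta,w\rangle\ge\omega^2\ell+\frac{\|w\|^2}{2\ell}\ge\frac{\omega^2\ell}2+\omega\|w\|>\omega(e^\beta\rho+\|w\|).$$
The walk therefore maps the half-ball $B_\theta=\{z\in B:\langle\theta,z\rangle\ge0\}$ into the cone
$$C_\theta=\{z:\langle\theta,z\rangle>\omega\|z\|\}.$$
One of $B_\theta$ and $B_{-\theta}$ has at least half the mass of $B$. By (10),
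$$Q(C_\theta)+Q(C_{-\theta})\ge e^{-L}\quad\text{for every unit vector }\theta\in V.$$

On the other hand, let $\theta$ be uniform on the unit sphere of $V$. The spherical cap bound [20, Lemma 2.2] gives $\mathrm P(z\in C_\theta)\le e^{-\omega^2\dim V/2}\le e^{-2L}$ for every $z$. Averaging yields $2e^{-2L}\ge e^{-L}$, which is false.

Hence some unit vector $\theta\in V$ has $\langle\theta,v\rangle<a$ for all shifts. This inner product is unchanged by the projections. Finally, $4\beta\le2\psi(\beta)$ and $k_1-2\ge(1-2\eta)K$, so
$$a^2\lesssim\frac{\epsilon^2}{\eta^2dL}e^{-(1-2\eta)K\psi(\beta)}.$$
Running the argument with $\eta/2$ in place of $\eta$ proves the lemma. $\square$

## Appendix D. Proof of Theorem 1

**Lower bound.** Let $Z$ be $\beta$-admissible with $\mathbb E\|Z\|^2=\zeta^2<\infty$. Then $Z/\zeta$ has the move $z\mapsto e^{-\beta}z$. It also has the move $z\mapsto z+\theta/\zeta$ for every unit vector $\theta$. Lemma 3 gives $1/\zeta\le a$.

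**Upper bound.** Put $\epsilon_1=(1-\eta)\epsilon$. For $|x|\le1$, the densities of $U$ and $U+x$ are within a factor $e^{\epsilon_1}$ on their common support. The remaining mass of each is at most
$$\frac{e^{\epsilon_1}-1}{2(e^{\epsilon_1A}-1)}\le\frac\delta2.$$
Thus $U\approx_{\epsilon_1,\delta/2}U+x$.

Given $U$, the scale of $Z_\beta$ is at least $\sigma$, so Lemma 4 applies with $\epsilon'=\eta\epsilon$. For $\|v\|\le1$ and $|t|\le\beta$, we obtain
$$Z_\beta\;\approx_{\eta\epsilon,\eta\delta}\;Z_\beta+v\;\approx_{\epsilon_1,\delta/2}\;e^tZ_\beta+v.\tag{12}$$
Chaining these relations in either direction gives parameters $(\epsilon,\delta)$, because $\max\{\eta+e^\eta/2,\ 1/2+e\eta\}\le1$. Hence $Z_\beta$ is $\beta$-admissible.

Let $\epsilon_2=(1-2\eta)\epsilon$. The variable $|U|$ is stochastically dominated by an exponential variable of rate $\epsilon_1$, so $\mathbb Ee^{\epsilon_2|U|}\le1/\eta$. Consequently,
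$$\mathbb E\|Z_\beta\|^2\le\frac{d\sigma^2}\eta\exp\big(A[2\beta+(2\beta-\epsilon_2)_+]\big).$$
The bracket equals $(1-2\eta)\psi(\beta/(1-2\eta))$, and $A\le(1+C\eta)K$. By (3), the exponent is at most $(1+C\eta)K\psi(\beta)$. Dividing $\eta$ by an absolute constant completes the proof. $\square$

## Appendix E. Proof of Theorem 2

We may assume $\mathcal R=\mathcal R(M)\le1/4$.

**Normalization.** The noise has no atom $z_0$ of mass at least $1-\delta$. Otherwise, privacy would force $f(\mathcal D)+s(\mathcal D)z_0$ to agree on adjacent datasets, and hence on all datasets. The risk would then be at least $1-\delta$.

Finite risk implies $\mathbb E\|Z\|^2<\infty$. By changing $f$ and $s$, we may therefore assume $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=1$. Under every $P$,
$$\mathbb E\|f(\mathcal D)-\mu\|^2+\mathbb Es(\mathcal D)^2\le\mathcal R.\tag{13}$$

**An extremal move.** Adjacent datasets give a move with
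$$e^t=\frac{s(\mathcal D')}{s(\mathcal D)},\qquad v=\frac{f(\mathcal D')-f(\mathcal D)}{s(\mathcal D)}.$$
Let $\beta$ be the supremum of $|t|$ over these moves. Choose a sequence of them with $0\ge t_j\to-\beta$.

The ball of radius 4 around the origin has mass at least $15/16$. Its image under any move has mass above $1/16$, so the image meets the ball. Hence $\|v_j\|\le8$, and we may assume $v_j\to v$. The relation $\approx$ can be tested with continuous functions into $[0,1]$, so it is preserved by weak limits. Thus $Z\approx e^{-\beta}Z+v$. If $\beta=\infty$, this gives an atom of mass at least $1-\delta$, which was excluded.

So $\beta$ is finite and Lemma 3 applies. With its $\theta$ and $a$, the function $F=\langle\theta,f\rangle$ satisfies
$$|F(\mathcal D)-F(\mathcal D')|\le a\max\{s(\mathcal D),s(\mathcal D')\}\tag{14}$$
on adjacent datasets.

For $u\in[-1,1]$, let $P_u$ be the law on $\{-\theta,\theta\}$ with mean $u\theta$. Put $\varphi(u)=\mathbb E_uF$, which is a polynomial in $u$. By (13), $\varphi(1)-\varphi(-1)\ge1$. We bound this difference in two ways.

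**Distant distributions.** Under $P_{\pm1}$, the dataset is a fixed $\mathcal D_\pm$, and $s(\mathcal D_\pm)\le\sqrt{\mathcal R}$. Pass from $\mathcal D_-$ to $\mathcal D_+$ one user at a time. Each intermediate dataset is within $n/2$ replacements of an endpoint, so its scale is at most $e^{\beta n/2}\sqrt{\mathcal R}$. By (14),
$$1\le na\,e^{\beta n/2}\sqrt{\mathcal R}.\tag{15}$$

**Nearby distributions.** For $|u|<1$, the score $\xi_i=\partial_u\ln P_u^{\otimes m}(D_i)$ has mean zero and variance $m/(1-u^2)$. Let $\mathcal D^{(i)}$ be obtained by resampling user $i$, so that it is independent of $\xi_i$. By (13), (14) and the Cauchy–Schwarz inequality,
$$\varphi'(u)=\sum_{i=1}^n\mathbb E_u\big[(F(\mathcal D)-F(\mathcal D^{(i)}))\xi_i\big]\le na\sqrt{\frac{2m\mathcal R}{1-u^2}}.$$
Integrating over $(-1,1)$ gives $1\le\pi na\sqrt{2m\mathcal R}$. Together with (15),
$$\mathcal R\ge\frac{\max\{1/m,\ e^{-\beta n}\}}{20n^2a^2}.$$
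The bound on $a$ in Lemma 3 now proves (6).

If $n\ge4K$, the function $-\beta n+(1-\eta)K\psi(\beta)$ is nonincreasing. Since $\psi$ is increasing, the right side of (6) is smallest at $\beta=(\ln m)/n$. Combining this with the nonprivate lower bound proves (7). $\square$

## Appendix F. Proofs of Theorem 3 and Proposition 1

**Theorem 3.** Take $r=r_0$ and $\beta=\ln m/((1-10\eta)n)$. Then $e^{-\beta(1/2-5\eta)n}=m^{-1/2}\le r_0$ and $\beta\le\tau/2$, so Lemmas 1 and 2 apply. With the centered noise of Theorem 1, the mechanism is private and
$$\mathcal R\lesssim_\eta\frac1{mn}+\frac{\nu^2}m\left(\Lambda+\frac{\ln m}n\right)e^{(1+\eta)K\psi(\beta)}.$$
By (3), the exponential is at most $\Gamma^{1+C\eta}$. Also $(\ln m)/n\le\ln\Gamma\le\Gamma^\eta/\eta$. Dividing $\eta$ by an absolute constant gives the result. $\square$

**Proposition 1.** Take $\eta=1/20$ and $r=r_0$. If $\Delta(\mathcal D)+U+A\le3n/10$, output $f(\mathcal D)+(4T/n)\sigma G$. Otherwise output $0$.

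The test can pass only if $\Delta(\mathcal D)\le(1/2-4\eta)n$. In that case, Lemma 1 bounds the change of $f$ by $4T/n$. Replace $\mathcal D$ by an adjacent dataset, first in the released value and then in the test. These two changes have the same privacy parameters as the two relations in (12). Hence the mechanism is $(\epsilon,\delta)$-DP.

Since $n\ge9K$ and $L\ge20$, we have $2A\le n/4$. The test thus passes whenever $\Delta\le n/20$. By Lemma 2, the risk is at most a constant times $1/(mn)+\nu^2r_0^2$. $\square$

## Appendix G. Proofs of Theorem 4 and Proposition 2

**Theorem 4, lower bound.** We use the following consequence of the concentration theorem in [21]. If $Z$ has a log-concave density $p$ on $\mathbb R^d$ and entropy $H$, then
$$\mathrm P\big(|-\ln p(Z)-H|>ud\big)\le2e^{-du^2/4}\qquad(0\le u\le1).$$
Take $u=2\sqrt{L/d}$ and $E=\{z:|-\ln p(z)-H|\le ud\}$. Then $\mathrm P(Z\notin E)\le2e^{-L}$ and $\operatorname{vol}(E)\le e^{H+ud}$.

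Assume $\mathcal R\le1/4$, and let $g$ be the extremal move from Appendix E. Put $k=\lfloor K/2\rfloor$. If $k\beta\ge3u$, then $\operatorname{vol}(g^k(E))\le e^{H-2ud}$. Since $p\le e^{-H+ud}$ on $E$,
$$\mathrm P(Z\in g^k(E))\le2e^{-L}+e^{-ud}\le3e^{-L}.$$
By (2), the same probability is at least $e^{-L/2}/2-e^{-L}$, a contradiction. Therefore $\beta\le3u/k\le24\epsilon/\sqrt{dL}$, that is, $\beta n\le24/\nu$. Substitute this into (6) with $\eta=1/20$, and combine with the nonprivate bound.

**Theorem 4, upper bound.** Take $\eta=1/20$, $\beta=c_0\epsilon/\sqrt{dL}$ and $r=\max\{r_0,e^{-\beta n/4}\}$. By Lemma 4, the noise $\sqrt L\,G/(c_0\epsilon)$ is $\beta$-admissible. Lemmas 1 and 2 give privacy and
$$\mathcal R\lesssim\frac1{mn}+\nu^2\left(\frac\Lambda m+\frac{\ln m}{mn}+e^{-c_0/(2\nu)}\right).$$
The middle term in parentheses is at most $\max\{1/m,e^{-n}\}$, and $n\ge1/\nu$. $\square$

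**Proposition 2.** Fix a unit vector $\theta$. The variable $\langle\theta,M(\mathcal D)\rangle$ has a log-concave density. For $x\ge\ln2$, let $I_x(\mathcal D)$ be the interval that leaves mass $e^{-x}$ on each side, and let $w_x(\mathcal D)$ be its length. Both tail functions are log-concave, so $w_x$ is concave in $x$. Also $w_{\ln2}=0$. Hence
$$w_L\le3w_{L/2},\qquad w_L\le\frac L{\ln2}w_{\ln4}.$$

Suppose that $\mathcal D$ and $\mathcal D'$ differ in at most $k=\lfloor K/4\rfloor$ users. By (2), under $\mathcal D'$ each side of $I_L(\mathcal D)$ has mass at most $2e^{-3L/4}<e^{-L/2}$. Thus $I_{L/2}(\mathcal D')\subseteq I_L(\mathcal D)$. The two medians differ by at most $w_L(\mathcal D)$, and $w_L(\mathcal D')\le3w_L(\mathcal D)$.

Let all samples of $\mathcal D_\pm$ equal $\pm\theta$. By Chebyshev's inequality, the corresponding medians are within $\sqrt{2\mathcal R}$ of $\pm1$, and $w_{\ln4}(\mathcal D_-)\le4\sqrt{\mathcal R}$. Passing from $\mathcal D_-$ to $\mathcal D_+$ in $\lceil n/k\rceil$ blocks gives $1\lesssim3^{n/k}L\sqrt{\mathcal R}$. Since $k\ge K/5$ and $5\ln9<11$, the claim follows. $\square$

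## Appendix H. A Common Lemma

**Lemma 4.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\epsilon'\le1\le L\le d$. If $\|v\|\le c_0\epsilon'/\sqrt L$ and $|t|\le c_0\epsilon'/\sqrt{dL}$, then
$$G\approx_{\epsilon',\,\epsilon'e^{-L}}e^tG+v.$$

*Proof.* Put $\gamma=1+2L/\epsilon'$ and $x=(\gamma-1)(e^{2t}-1)$. For small $c_0$, we have $|x|\le1/2$. The Rényi divergence of order $\gamma$ of $e^tG+v$ from $G$ is
$$D_\gamma=\frac{\gamma\|v\|^2}{2(1-x)}-dt-\frac{d\ln(1-x)}{2(\gamma-1)}.$$
Using $-\ln(1-x)\le x+x^2$ gives $D_\gamma\le C\gamma(\|v\|^2+dt^2)\le\epsilon'/2$.

Let $\xi$ be the log-likelihood ratio, evaluated under $e^tG+v$. The additive privacy error in this direction is
$$\mathbb E(1-e^{\epsilon'-\xi})_+\le\mathbb E(\xi-\epsilon')_+\le\frac{e^{(\gamma-1)(D_\gamma-\epsilon')}}{\gamma-1}\le\epsilon'e^{-L}.$$
The other direction is the same calculation for the inverse map, whose parameters are $-t$ and $-e^{-t}v$. $\square$
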